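\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Exponential families of Markov chains\\ without regularity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nagaoka showed that an exponential family of Markov kernels on a finite set is dually flat, with the divergence rate as its canonical divergence. We consider general state spaces, assuming only irreducibility and the existence of stationary distributions. The divergence identity then holds everywhere, and the Fisher information exists and equals the Hessian of the potential at almost every parameter. On countable spaces we find the sharp moment condition on a return time which makes the potential $C^r$; it also removes the exceptional parameters. Conversely, every smooth dually flat space with a convex affine chart is an exponential family of Markov chains.
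\end{abstract}

\section{Introduction}

An ordinary exponential family
\[
\log p_\theta(x)=C(x)+\theta\cdot F(x)-\psi(\theta),\qquad \theta\in\Theta\subset\bR^d,
\]
with $\Theta$ open, needs no regularity conditions. On any sample space the potential $\psi$ is analytic, its Hessian is the Fisher information, and its Bregman divergence is the relative entropy \cite{AN}. Nagaoka \cite{Nag} established the corresponding facts for families of irreducible Markov kernels
\begin{equation}\label{eq:family}
w_\theta(dy|x)=\exp\{\theta\cdot F(x,y)+K_\theta(y)-K_\theta(x)-\psi(\theta)\}\,Q(dy|x)
\end{equation}
on a finite set. He expected an extension to general spaces under suitable regularity conditions. The difficulty is that $e^{\psi}$ and $e^{K_\theta}$ are an eigenvalue and an eigenfunction. Without a spectral gap, perturbation theory says nothing about their dependence on $\theta$.

Our aim is to determine how much of Nagaoka's theorem holds without such conditions, and to prove its converse. We assume no integrability of $F$ and nothing about the dependence of $K_\theta$ or $\psi$ on $\theta$.
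\begin{itemize}
\item On a general state space, let the kernels be irreducible and have stationary distributions. Then the divergence rate is finite and is the Bregman divergence of $\psi$ (Theorem~\ref{th:div}). At almost every $\theta$ the family is differentiable in quadratic mean, its Fisher information is $\nabla^2\psi$, and $F$ satisfies the central limit theorem (Theorem~\ref{th:fisher}). Exceptional parameters can occur (Example~\ref{ex:kink}).
\item On a countable space, let $\tau$ be the return time to a state. If $(\tau\log\log\tau)^{r/2}$ is locally uniformly integrable, $r\ge2$, then there are no exceptional parameters and $\psi\in C^r$ (Theorem~\ref{th:smooth}). For $r\geq3$ this gives dual flatness. For no $r$ can $\log\log\tau$ be replaced by a function of smaller order (Theorem~\ref{th:sharp}).
\item Every smooth function with positive definite Hessian on an open convex set is the potential of such a family (Theorem~\ref{th:converse}).
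\end{itemize}

The finite theory has been developed further in \cite{HW,WW,Nak}, among others. Sukeda and Sei \cite{SS} treat related models on infinite spaces, and compute their Fisher information assuming that differentiation and integration commute. The closest results on the regularity of $\psi$ are those of Ney and Nummelin \cite{NN}, Kontoyiannis and Meyn \cite{KM}, and Cyr and Sarig \cite{CS}. They obtain analyticity from exponential moments of regeneration cycles, geometric ergodicity, or strong positive recurrence; see \cite{HLP} for differentiability by weak perturbation theory. The excursion identity used in Section~\ref{sec:flat} is the starting point of \cite{NN}. Results on derivatives of stationary expectations, such as \cite{RG}, assume that the kernel is differentiable, which here is a conclusion.

As to the converse, the potentials of ordinary exponential families are subject to exponential convexity of $e^\psi$; see \cite{BMDG}. Kucherenko and Quas \cite{KQ} realize very general convex functions as pressures of continuous functions on a full shift. Those functions depend on infinitely many coordinates and do not give a family of the form (\ref{eq:family}) on a countable set. Our construction writes the constant $1$ as a sum of peak functions. This idea is borrowed from the embeddings of strictly pseudoconvex domains into balls \cite{Lem,Low}.

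\section{Definition and two examples}

Let $\cX$ be a measurable space with a countably generated $\sigma$-field, and let $\Theta\subset\bR^d$ be open and convex. An \emph{exponential family} is a family of Markov kernels $\{w_\theta\mid\theta\in\Theta\}$ of the form (\ref{eq:family}). Here $Q$ is a nonnegative kernel, and $F:\cX^2\to\bR^d$ and each $K_\theta:\cX\to\bR$ are measurable. We always require the following two properties, which are automatic on a finite strongly connected graph.
\begin{itemize}
\item The kernels are irreducible: some nonzero measure is absolutely continuous with respect to $\sum_{n\ge1}2^{-n}w_\theta^n(\cdot|x)$ for every $x$. This does not depend on $\theta$.
\item Each $w_\theta$ has a stationary distribution $p_\theta$.
\end{itemize}
Then $p_\theta$ is unique and is a maximal irreducibility measure \cite[Proposition~10.1.1, Theorem~10.4.9]{MT}. Hence the stationary chains are ergodic, the $p_\theta$ are mutually equivalent, and
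\begin{equation}\label{eq:irr}
p_\theta(dx)\,p_\theta(dy)\ \ll\ \sum_{n\ge1}2^{-n}p_\theta(dx)\,w_\theta^n(dy|x).
\end{equation}

The measures $p^{(2)}_\theta(dx,dy)=p_\theta(dx)w_\theta(dy|x)$ are also mutually equivalent. For functions on $\cX^2$, ``a.e.'' and ``in measure'' refer to them unless another measure is named. We write $\E_\theta$ for the expectation for the stationary chain $X_0,X_1,\ldots$, and put
\[
S_n=\sum_{t=0}^{n-1}F(X_t,X_{t+1}),\qquad \Delta a(x,y)=a(y)-a(x).
\]
The family is \emph{minimal} if no $v\neq0$ satisfies $v\cdot F=\Delta a+\text{const}$ a.e.\ for a measurable function $a$.

\begin{example}\label{ex:loops}
Suppose that countably many triples $(n_j,s_j,c_j)$, with integers $n_j\ge2$, vectors $s_j\in\bR^d$ and weights $c_j>0$, satisfy
\begin{equation}\label{eq:loops}
\sum_j c_je^{\theta\cdot s_j-n_j\psi(\theta)}=1,\qquad
\sum_j n_jc_je^{\theta\cdot s_j-n_j\psi(\theta)}<\infty\qquad(\theta\in\Theta).
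\end{equation}
Attach to a state $o$ the loops $o\to(j,1)\to\cdots\to(j,n_j-1)\to o$. On the $j$th loop let $F=s_j/n_j$, and let $Q$ be $c_j$ on the first edge and $1$ on the others. Put $K_\theta(o)=0$ and
\[
K_\theta(j,t)=(n_j-t)\bigl(\theta\cdot s_j/n_j-\psi(\theta)\bigr).
\]
Then (\ref{eq:family}) enters the $j$th loop with probability $c_je^{\theta\cdot s_j-n_j\psi(\theta)}$ and runs through it deterministically. This is an exponential family with potential $\psi$.
\end{example}

\begin{example}\label{ex:kink}
Let $\Theta=\bR$. For each $n\ge2$ take two loops of length $n$, with $s=\pm(n+\sqrt n)$ and weight $c\exp(-n^{1/3})$, where $c$ makes the total weight $1$. Then $\psi(0)=0$. For $\theta\ne0$ the sum $\sum_jc_je^{\theta s_j-n_jt}$ is finite for $t>|\theta|$ and tends to infinity as $t\downarrow|\theta|$. So (\ref{eq:loops}) has a solution $\psi(\theta)>|\theta|$. At every $\theta$ the return time to $o$ has moments of all orders, and yet $\psi$ is not differentiable at $0$. Phase transitions on graphs of this type are familiar in thermodynamic formalism \cite{Sar}.
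\end{example}

\section{Expectation parameters and canonical divergence}

Fix $\theta$. For $\theta+h\in\Theta$ put $\kappa_h=K_{\theta+h}-K_\theta$ and
\begin{equation}\label{eq:ell}
\ell_h=\log\frac{dw_{\theta+h}}{dw_\theta}=h\cdot F+\Delta\kappa_h-\psi(\theta+h)+\psi(\theta).
\end{equation}
Since $\E_\theta e^{\ell_h}=1$, the \emph{divergence rate} $D(\theta|\theta+h)=-\E_\theta\ell_h$ is well defined in $[0,\infty]$. The inequality $(e^{t/2}-1)^2\le e^t-1-t$ gives
\begin{equation}\label{eq:hell}
\E_\theta(e^{\ell_h/2}-1)^2\le \E_\theta(e^{\ell_h}-1-\ell_h)=D(\theta|\theta+h).
\end{equation}

\begin{theorem}\label{th:div}
For every $\theta$, the average $S_n/n$ converges in probability to a constant $\eta(\theta)\in\bR^d$. The potential $\psi$ is convex, and with $\varphi(\theta)=\theta\cdot\eta(\theta)-\psi(\theta)$ we have
\begin{equation}\label{eq:breg}
D(\theta_1|\theta_2)=\varphi(\theta_1)+\psi(\theta_2)-\eta(\theta_1)\cdot\theta_2
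\qquad(\theta_1,\theta_2\in\Theta).
\end{equation}
If the family is minimal, then $\eta$ is injective.
\end{theorem}

\begin{proof}
The positive part of $\ell_h$ is integrable, so the ergodic theorem applies to $\ell_h$. By stationarity, $(\kappa_h(X_n)-\kappa_h(X_0))/n\to0$ in probability. Hence
\[
h\cdot S_n/n\ \to\ \psi(\theta+h)-\psi(\theta)-D(\theta|\theta+h)\in[-\infty,\infty)
\]
in probability. Taking $h=\pm\varepsilon e_i$, where the $e_i$ are the coordinate vectors, shows that $S_n/n$ has a finite limit $\eta(\theta)$. General $h$ then gives (\ref{eq:breg}).

Since $D\ge0$, the function $\psi$ has a supporting affine function at each point, so it is convex. If $\eta(\theta)=\eta(\theta+h)$, then $D(\theta|\theta+h)+D(\theta+h|\theta)=0$. Thus $\ell_h=0$ a.e., and minimality forces $h=0$.
\end{proof}

We call $\eta$ the \emph{expectation parameter}; it equals $\E_\theta F$ whenever $F$ is integrable. By (\ref{eq:breg}), the Pythagorean relation holds for all triples:
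\[
D(\theta_1|\theta_2)+D(\theta_2|\theta_3)-D(\theta_1|\theta_3)
=(\eta(\theta_1)-\eta(\theta_2))\cdot(\theta_3-\theta_2).
\]

\section{Consequences of irreducibility}

Two lemmas will take the place of the Perron--Frobenius theorem. Fix $\theta_0\in\Theta$ and write $w=w_{\theta_0}$ and $p=p_{\theta_0}$.

\begin{lemma}\label{lem:cob}
If $\Delta a_j\to f$ in measure, then $f=\Delta a$ a.e.\ for some measurable $a$. If $f=0$, then $a_j-c_j\to0$ in $p$-measure for suitable constants $c_j$.
\end{lemma}

\begin{proof}
For each $n$, telescoping shows that $a_j(X_n)-a_j(X_0)$ is Cauchy in probability. By (\ref{eq:irr}), $\Delta a_j$ is Cauchy in $(p\times p)$-measure, so a subsequence converges $(p\times p)$-a.e. By Fubini's theorem there is $x_0$ such that, along this subsequence, $a_j-a_j(x_0)$ converges $p$-a.e.\ to a function $a$. Both marginals of $p^{(2)}_{\theta_0}$ are $p$, so $f=\Delta a$ a.e.

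If $f=0$, the same argument gives $\Delta a_j\to0$ in $(p\times p)$-measure. Take for $c_j$ a median of $a_j$.
\end{proof}

\begin{lemma}\label{lem:minor}
For every compact $U\subset\Theta$ there is a finite measure $m$, equivalent to $p$, with the following property. For each $\theta\in U$ there is $c_\theta>0$ such that $p_\theta\ge c_\theta m$.
\end{lemma}

\begin{proof}
The convex function $\psi$ is bounded on $U$. Choose $c>0$ such that
\[
(\theta-\theta_0)\cdot F-\psi(\theta)+\psi(\theta_0)\ge-c(1+|F|)\qquad(\theta\in U).
\]
Put $V(dy|x)=e^{-c(1+|F(x,y)|)}w(dy|x)$. By (\ref{eq:irr}) and the Lebesgue decomposition,
\[
\sum_{n\ge1}2^{-n}p(dx)V^n(dy|x)\ge\gamma(x,y)\,p(dx)p(dy)
\]
for a function $\gamma$ which is positive $(p\times p)$-a.e.

Given $\theta\in U$, put $u=\exp(K_\theta-K_{\theta_0})$ and $v=u^{-1}\,dp_\theta/dp$. The equations $w_\theta1=1$ and $p_\theta w_\theta=p_\theta$ give $Vu\le u$ and $(vp)V\le vp$. Therefore, for $p$-almost every $x$,
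\[
u(x)\ge\int\gamma(x,y)u(y)\,p(dy),\qquad v(x)\ge\int\gamma(y,x)v(y)\,p(dy).
\]
Choose a measurable $a:\cX\to(0,1]$, independent of $\theta$, such that
\[
p\{y\mid\min(\gamma(x,y),\gamma(y,x))\ge a(x)\}\ge3/4
\]
for almost every $x$. Choose $\varepsilon_\theta>0$ with $p\{\min(u,v)\ge\varepsilon_\theta\}\ge1/2$. These two sets meet in a set of measure at least $1/4$, so $u,v\ge\varepsilon_\theta a/4$ almost everywhere. Since $p_\theta=uv\,p$, we can take $m=a^2p$.
\end{proof}

\section{Fisher information}

Following Le Cam, we call the family \emph{differentiable in quadratic mean} at $\theta$ if there is a \emph{score} $\dot\ell\in L^2(p_\theta^{(2)};\bR^d)$ such that
\[
\E_\theta\bigl(e^{\ell_h/2}-1-\tfrac12h\cdot\dot\ell\bigr)^2=o(|h|^2).
\]
The \emph{Fisher information} is then $G_\theta=[g_{ij}(\theta)]=\E_\theta[\dot\ell\dot\ell^{\top}]$. On a countable space $\dot\ell_i=\partial_i\log w_\theta(y|x)$, so this agrees with \cite{Nag}.

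\begin{theorem}\label{th:fisher}
For every exponential family, the following hold at Lebesgue-almost every $\theta\in\Theta$.
\begin{itemize}
\item[(i)] The family is differentiable in quadratic mean, and $\dot\ell=F-\eta(\theta)+\Delta k$ for a measurable $k:\cX\to\bR^d$.
\item[(ii)] $g_{ij}=\partial_i\eta_j=\partial_i\partial_j\psi$, in the sense that
\begin{align*}
\eta(\theta+h)&=\eta(\theta)+G_\theta h+o(|h|),\\
\psi(\theta+h)&=\psi(\theta)+h\cdot\eta(\theta)+\tfrac12h^\top G_\theta h+o(|h|^2).
\end{align*}
\item[(iii)] $W_n=(S_n-n\eta(\theta))/\sqrt n$ converges in law to $N(0,G_\theta)$.
\item[(iv)] $G_\theta$ is positive definite if and only if the family is minimal.
\end{itemize}
\end{theorem}

We first give a criterion at a single point. The idea is to compute the limiting variance of $W_n$ twice: once from the score, and once from a change of measure.

\begin{lemma}\label{lem:point}
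Statements (i)--(iv) hold at any $\theta$ with the following properties.
\begin{itemize}
\item[(a)] The two expansions in (ii) hold with some symmetric matrix $H$ in place of $G_\theta$.
\item[(b)] $(\ell_h-h\cdot\dot\ell)/|h|\to0$ in measure as $h\to0$, for some measurable $\dot\ell$.
\item[(c)] For each $v\in\bR^d$ there is a sequence $h_n$ such that $\sqrt n\,h_n\to v$ and $p_{\theta+h_n}\to p_\theta$ in total variation.
\end{itemize}
\end{lemma}

\begin{proof}
By (a) and (\ref{eq:breg}), $D(\theta|\theta+h)=\frac12h^\top Hh+o(|h|^2)$.

\emph{Step 1: the score.} Put $\xi_h=e^{\ell_h/2}-1$. By (\ref{eq:hell}), $\xi_h/|h|$ is bounded in $L^2$ as $h\to0$. Along $h=\varepsilon e_i$, the quotient $2\xi_h/\varepsilon$ converges to $\dot\ell_i$ in measure. Hence $\dot\ell_i\in L^2$ and the convergence holds in $L^1$. Also $\xi_h^2/\varepsilon\to0$ in $L^1$. The function $2\xi_h+\xi_h^2=e^{\ell_h}-1$ has conditional mean zero given $X_0$, so the same is true of $\dot\ell$.

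By (\ref{eq:ell}), $\Delta\kappa_{\varepsilon e_i}/\varepsilon\to\dot\ell_i-F_i+\eta_i$ in measure. Lemma~\ref{lem:cob} gives $\dot\ell=F-\eta+\Delta k$. Thus
\[
\sqrt n\,W_n=\sum_{t<n}\dot\ell(X_t,X_{t+1})-k(X_n)+k(X_0).
\]
The central limit theorem for stationary ergodic square-integrable martingale differences \cite{Bil} shows that $W_n$ converges in law to $N(0,G)$, where $G=\E_\theta[\dot\ell\dot\ell^\top]$.

\emph{Step 2: $G=H$.} The density of the stationary law of $(X_0,\ldots,X_n)$ at $\theta+h$ with respect to that at $\theta$ is
\begin{equation}\label{eq:lr}
\exp\{\sqrt n\,h\cdot W_n-nD(\theta|\theta+h)\}\;
\frac{dp_{\theta+h}}{dp_\theta}(X_0)\,e^{\kappa_h(X_n)-\kappa_h(X_0)}.
\end{equation}
Fix $v$. Let $u$ range over $v$ and the $2d$ vectors $\pm3\sqrt d\,(|v|+1)e_i$, and let $h_n^u$ be the sequences given by (c). Along each of them $\Delta\kappa_h\to0$ in measure. By Lemma~\ref{lem:cob} and (c), after subtracting constants from the $\kappa_h$, both $\kappa_h$ and $\log(dp_{\theta+h}/dp_\theta)$ tend to zero in $p_\theta$-measure. So there are sets $B_n$ with $p_\theta(B_n)\to1$ on which they tend to zero uniformly, for all the sequences at once.

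By stationarity and (c), the event $A_n=\{X_0,X_n\in B_n\}$ has probability tending to $1$ at $\theta$ and at each $\theta+h_n^u$. Integrating (\ref{eq:lr}) over $A_n$ gives
\begin{equation}\label{eq:mgf}
\E_\theta\bigl[\exp(\sqrt n\,h_n^u\cdot W_n);A_n\bigr]\to\exp(\tfrac12u^\top Hu).
\end{equation}
For large $n$ we have $2|h_n^v\cdot z|\le\max_u h_n^u\cdot z$ for all $z\in\bR^d$. Hence (\ref{eq:mgf}) shows that $1_{A_n}\exp(\sqrt n\,h_n^v\cdot W_n)$ is bounded in $L^2$. By Step 1 its mean tends to $\exp(\frac12v^\top Gv)$. Comparison with (\ref{eq:mgf}) gives $G=H$.

\emph{Step 3: quadratic mean.} Let $h\to0$ along a sequence with $h/|h|\to v$. The nonnegative functions $(e^{\ell_h}-1-\ell_h)/|h|^2$ converge in measure to $\frac12(v\cdot\dot\ell)^2$. By Step 2 their means converge to its mean, so they are uniformly integrable. They dominate $\xi_h^2/|h|^2$. Hence $\xi_h/|h|\to\frac12v\cdot\dot\ell$ in $L^2$. This proves (i)--(iii).

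Finally, if $v^\top Gv=0$, then $v\cdot F=v\cdot\eta-\Delta(v\cdot k)$ a.e. Conversely, if $v\cdot F=\Delta a+\text{const}$, then $v\cdot W_n\to0$ in probability, so $v^\top Gv=0$. This proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fisher}]
We verify (a)--(c) almost everywhere in a closed ball $U\subset\Theta$. Since $\eta$ is a subgradient of the convex function $\psi$, property (a) holds almost everywhere by Alexandrov's theorem \cite[Theorem~14.25]{Vil}. We shall use twice that, for any set $E\subset\bR^d$,
\begin{equation}\label{eq:dens}
\dist(\theta+h,E)=o(|h|)\quad\text{for all $\theta\in E$ outside a null set}.
\end{equation}
This is the Lebesgue density theorem applied to the closure of $E$.

For (b), take $m$ from Lemma~\ref{lem:minor}. Regard $R(\theta)=(dw_\theta/dw)^{1/2}$ as a bounded map from $U$ to the Hilbert space $L^2(m(dx)w(dy|x))$. By (\ref{eq:hell}),
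\[
\|R(\theta')-R(\theta)\|^2\le c_\theta^{-1}D(\theta|\theta').
\]
Thus every point of $U$ satisfying (a) lies in one of the sets
\[
E_j=\{\theta\in U\mid \|R(\theta')-R(\theta)\|\le j|\theta'-\theta|\text{ for all }\theta'\in U\}.
\]
By Kirszbraun's theorem, $R|_{E_j}$ has a $j$-Lipschitz extension $R_j$ to $\bR^d$. A Lipschitz map from $\bR^d$ to a Hilbert space is differentiable almost everywhere (see \cite[Chapters 1 and 6]{BL} for both facts). The definition of $E_j$ gives
\[
\|R(\theta')-R_j(\theta')\|\le2j\dist(\theta',E_j)\qquad(\theta'\in U).
\]
By (\ref{eq:dens}), $R$ is differentiable at almost every point of $E_j$. At such a point (b) follows, because $e^{\ell_h/2}=R(\theta+h)/R(\theta)$ and equivalent finite measures define the same convergence in measure.

For (c), regard $\theta\mapsto p_\theta$ as a map into the separable space $L^1(p)$. For each $j$, cover $L^1(p)$ by countably many sets of diameter at most $1/j$, and apply (\ref{eq:dens}) to their preimages. For almost every $\theta$ we obtain
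\[
\dist\bigl(\theta+h,\ \{\theta'\mid\|p_{\theta'}-p_\theta\|_1\le1/j\}\bigr)=o(|h|)\quad\text{for every }j.
\]
Take $h=v/\sqrt n$ and let $j$ tend to infinity slowly with $n$. This gives (c).
\end{proof}

\section{A dually flat structure}\label{sec:flat}

From now on $\cX$ is countable and the graph $\{(x,y)\mid Q(y|x)>0\}$ is strongly connected. Fix a state $o$. An \emph{excursion} $\omega$ is a path from $o$ up to its first return to $o$. Let $\tau(\omega)$ be its length, $S(\omega)$ the sum of $F$ along it, and $\mu(\omega)$ the product of $Q$ along it. The terms $K_\theta$ cancel, so the probability of $\omega$ is
\[
q_\theta(\omega)=\mu(\omega)e^{\theta\cdot S(\omega)-\psi(\theta)\tau(\omega)},
\qquad \sum_\omega q_\theta(\omega)=1 .
\]
Write $\langle\cdot\rangle_\theta$ for the mean under $q_\theta$. For an integer $r\ge2$, consider the condition
\[
\lim_{L\to\infty}\ \sup_{\theta\in U}\ \bigl\langle(\tau\log\log\tau)^{r/2};\ \tau>L\bigr\rangle_\theta=0
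\quad\text{for every compact }U\subset\Theta. \tag{$\mathrm R_r$}
\]
On a finite graph it holds for every $r$, since $\tau$ has locally uniform geometric tails.

\begin{theorem}\label{th:smooth}
Under $(\mathrm R_r)$, the potential $\psi$ is of class $C^r$, and statements (i)--(iv) of Theorem~\ref{th:fisher} hold at every $\theta\in\Theta$.
\end{theorem}

\begin{proof}
\emph{Step 1: smooth approximations.} The Laplace transform
\[
Z(\theta,t)=\sum_\omega\mu(\omega)e^{\theta\cdot S(\omega)-t\tau(\omega)}
\]
is finite on the open set $\{\theta\in\Theta,\ t>\psi(\theta)\}$, so it can be differentiated there term by term. For $\frac12\le\lambda<1$, the equation $Z(\theta,\psi_\lambda(\theta))=\lambda$ defines a smooth function with $0<\psi_\lambda-\psi\le\log(1/\lambda)$. Put
\[
q^\lambda_\theta=\lambda^{-1}\mu\, e^{\theta\cdot S-\psi_\lambda(\theta)\tau}\le2q_\theta,
\qquad Y=S-\tau\nabla\psi_\lambda(\theta),
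\]
and write $\langle\cdot\rangle$ for the mean under $q_\theta^\lambda$. Differentiation gives
\begin{gather}
\nabla^2\psi_\lambda=\langle YY^\top\rangle/\langle\tau\rangle,\label{eq:hess}\\
\partial_j\langle Y^\alpha\tau^b\rangle=\langle Y^\alpha Y_j\tau^b\rangle
-\sum_i\alpha_i\,(\partial_i\partial_j\psi_\lambda)\,\langle Y^{\alpha-e_i}\tau^{b+1}\rangle.\label{eq:rec}
\end{gather}
In particular the $\psi_\lambda$ are convex, so their gradients are locally bounded, uniformly in $\lambda$.

Fix a closed ball $U\subset\Theta$. The constants below do not depend on $\lambda$ or on $\theta\in U$. For a small fixed $\varepsilon$, comparison of $q_\theta$ with $q_{\theta\pm\varepsilon e_i}$ bounds $\langle e^{\varepsilon|S_i|};\tau<2^J\rangle$. Hence
\begin{equation}\label{eq:short}
\langle|Y|^a;\ \tau<2^J\rangle\le C_{a,J}\qquad\text{for all }a,J\ge 1 .
\end{equation}

\emph{Step 2: long excursions.} Suppose that the closed ball of radius $M^{-1/2}$ about $\theta$ lies in $U$, and that $\|\nabla^2\psi_\lambda\|\le M$ on this ball. We claim that
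\begin{equation}\label{eq:long}
\langle|Y|^a;\ \tau\ge2^J\rangle\le\varepsilon_JM^{a/2}\qquad(a\in\{2,r\},\ J\ge3),
\end{equation}
where $\varepsilon_J\to0$ does not depend on $M$.

Let $I_j=\{2^j\le\tau<2^{j+1}\}$ and $t=(2^{-j}M^{-1}\log j)^{1/2}\le M^{-1/2}$. On $I_j$, Taylor's formula gives
\[
q^\lambda_{\theta\pm te_i}/q^\lambda_\theta\ge\exp(\pm tY_i-\tfrac12Mt^2\tau)\ge j^{-1}e^{\pm tY_i}.
\]
By $(\mathrm R_r)$, $q^\lambda_{\theta'}(I_j)\le C2^{-ja/2}$ for $\theta'\in U$. Therefore $\langle e^{t|Y_i|};I_j\rangle\le Cj2^{-ja/2}$. Apply the inequality
\[
y^a\le(6\log j)^a+Cj^{-3}e^y\qquad(y\ge0)
\]
to $y=t|Y_i|$. We obtain
\[
\langle|Y_i|^a;I_j\rangle\le CM^{a/2}\bigl\{(2^j\log j)^{a/2}q_\theta(I_j)+j^{-2}\bigr\}.
\]
On $I_j$ we have $2^j\log j\le2\tau\log\log\tau$. Summing over $j\ge J$ and using $(\mathrm R_r)$ proves (\ref{eq:long}).

\emph{Step 3: the Hessians are bounded.} Let $\delta(\theta)=\dist(\theta,\partial U)$ and
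\[
M_*=\max_{\theta\in U}\delta(\theta)^2\|\nabla^2\psi_\lambda(\theta)\|<\infty.
\]
At an interior point $\theta$, Step 2 applies with $M=4(M_*+1)/\delta(\theta)^2$. By (\ref{eq:hess}), (\ref{eq:short}) and (\ref{eq:long}),
\[
M_*\le C_J+4\varepsilon_J(M_*+1).
\]
Choosing $J$ with $\varepsilon_J\le1/8$ bounds $M_*$ independently of $\lambda$. So the Hessians are locally bounded, uniformly in $\lambda$. It follows that $\psi\in C^1$ and that $\nabla\psi_\lambda\to\nabla\psi$ locally uniformly as $\lambda\uparrow1$.

\emph{Step 4: passage to the limit.} By (\ref{eq:short}), (\ref{eq:long}) and Step 3, $|Y|^r+\tau^{r/2}$ is uniformly integrable under $q^\lambda_\theta$, uniformly in $\lambda$ and locally in $\theta$. By Dini's theorem, $\sum_\omega q_\theta(\omega)$ converges locally uniformly. Since $q^\lambda_\theta\le2q_\theta$, the series defining the moments
\[
\langle Y^\alpha\tau^b\rangle,\qquad|\alpha|+2b\le r,
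\]
have uniformly small tails. These moments therefore converge locally uniformly as $\lambda\uparrow1$. By (\ref{eq:hess}), (\ref{eq:rec}) and induction, each derivative of $\psi_\lambda$ of order between $2$ and $r$ is a fixed polynomial in these moments and $1/\langle\tau\rangle$. Hence $\psi\in C^r$.

It remains to check Lemma~\ref{lem:point}. Property (a) is now clear. The tail estimates persist at $\lambda=1$ by Fatou's lemma, so $q_\theta(E)$ is $C^1$ for every set $E$ of excursions. Let $E$ consist of the excursions that begin with a fixed shortest path from $o$ to $x$, and $E'$ of those that then move to $y$. Then $w_\theta(y|x)=q_\theta(E')/q_\theta(E)$ is $C^1$, which gives (b). Finally $p_\theta(x)=\langle N_x\rangle_\theta/\langle\tau\rangle_\theta$, where $N_x\le\tau$ counts the visits to $x$ before the return. This is continuous in $\theta$, and Scheff\'e's lemma gives (c).
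\end{proof}

We define the e- and m-connections from the divergence rate by Eguchi's formulas \cite{Egu}:
\[
\Gamma^{(\mathrm e)}_{ij,k}=-\partial_k\partial'_i\partial'_jD(\theta|\theta')\big|_{\theta'=\theta},\qquad
\Gamma^{(\mathrm m)}_{ij,k}=-\partial_i\partial_j\partial'_kD(\theta|\theta')\big|_{\theta'=\theta}.
\]
On a finite graph, differentiating the sum that defines $D$ turns these into the definitions in \cite{Nag}. Under $(\mathrm R_3)$, equation (\ref{eq:breg}) gives $\Gamma^{(\mathrm e)}_{ij,k}=0$ and $\Gamma^{(\mathrm m)}_{ij,k}=\partial_i\partial_j\eta_k=\partial_ig_{jk}$. We have thus proved the following.

\begin{corollary}
A minimal family satisfying $(\mathrm R_3)$ is dually flat with respect to its Fisher metric. The parameters $\theta$ and $\eta$ are affine coordinates for the e- and m-connections, and the canonical divergence is the divergence rate.
\end{corollary}

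The iterated logarithm in $(\mathrm R_r)$ cannot be improved.

\begin{theorem}\label{th:sharp}
Let $r\ge2$, and let $\Lambda\ge0$ satisfy $\Lambda(n)=o(\log\log n)$. There is a one-dimensional exponential family that satisfies $(\mathrm R_r)$ with $\Lambda(\tau)$ in place of $\log\log\tau$, and whose potential is not $C^r$.
\end{theorem}

\begin{proof}
We may assume that $\Lambda(n)\ge(\log\log n)^{1-1/r}$ for $n\ge16$. Put $\varepsilon_j=(\Lambda(2^j)/\log j)^{r/2}$. Since $\varepsilon_j\to0$, there is a set $I$ of integers $j\ge4$ with $\sum_I1/j=\infty$ and $\sum_I\varepsilon_j/j\le1/4$. For $j\in I$ take a loop with
\[
n_j=2^j,\qquad s_j=\tfrac16(2^j\log j)^{1/2},\qquad c_j=j^{-1}(2^j\log j)^{-r/2}.
\]
Add two loops of length $2$ with $s=\pm1$, weighted so that the total weight is $1$ and $\langle S\rangle_0=0$. Since $\sum_Ic_jn_j\le1/4$, both of these weights are at least $1/4$, and $\langle\tau\rangle_0\le3$.

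Put $y_j=|\theta|2^{j/2}/6$. Then
\begin{equation}\label{eq:tail}
\sum_{j\in I,\,j\ge J}(n_j\Lambda(n_j))^{r/2}c_je^{\theta s_j-n_j\theta^2/36}
\le\sum_{j\in I,\,j\ge J}\frac{\varepsilon_j}{j}\,e^{y_j\sqrt{\log j}-y_j^2}.
\end{equation}
The last exponential is at most $j^{1/4}$, and it exceeds $e$ only if $(\log j)^{-1/2}<y_j<(\log j)^{1/2}$. If $j_1\ge J$ is the first such index, then every such index satisfies $2^{(j-j_1)/2}\le\log j$. Together they contribute at most
\[
C\sum_{j\ge j_1}j^{-3/4}\,2^{-(j-j_1)/2}\log j=O(J^{-1/2}).
\]
So (\ref{eq:tail}) tends to zero as $J\to\infty$, uniformly in $\theta$.

In particular $Z(\theta,\theta^2/36)<\infty$. Use $e^x\ge1+x$ on the long loops, and $e^x\ge1+x+x^2/3$ (for small $x$) on the two short ones. For small $|\theta|$ this gives
\[
Z(\theta,\theta^2/36)\ge1-\theta^2/12+\theta^2/8\ge1 .
\]
Hence, on an interval about $0$, (\ref{eq:loops}) has a solution with $\psi(\theta)\ge\theta^2/36$ and $\psi(0)=0$. By (\ref{eq:tail}) the resulting family satisfies the weakened condition.

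Suppose that $\psi\in C^r$; then $\psi(\theta)=O(\theta^2)$. Let $\theta\downarrow0$, and put
\[
A=\{\tau\le\theta^{-2}\},\qquad
R(\theta)=\Bigl\langle\Bigl(e^{\theta S}-\sum_{a<r}\frac{(\theta S)^a}{a!}\Bigr)e^{-\psi(\theta)\tau};\ A\Bigr\rangle_0 .
\]
For $0\le a<r$ and $\beta=(r-a)/2$, the lower bound on $\Lambda$ gives $\langle|S|^a\tau^\beta\rangle_0<\infty$. Also $|e^{-x}-\sum_{i<\beta}(-x)^i/i!|\le Cx^\beta$ for $x\ge0$. It follows that
\[
\langle S^ae^{-\psi\tau};A\rangle_0=\langle S^ae^{-\psi\tau}\rangle_0+O(\theta^{r-a})
=(\text{a polynomial in }\theta)+O(\theta^{r-a}).
\]
Since $\langle e^{\theta S-\psi\tau};A\rangle_0=q_\theta(A)=1-O(\theta^r)$, we get $R(\theta)=P(\theta)+O(\theta^r)$ with a polynomial $P$ of degree less than $r$.

Only indices $j\le2\log_2(1/\theta)$ occur on $A$, so
\[
|R(\theta)|\le\theta^r\langle|S|^re^{\theta|S|};A\rangle_0=O(\theta^r\log^2(1/\theta)).
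\]
Thus $P=0$ and $R(\theta)=O(\theta^r)$. On the other hand, $\psi\tau$ is bounded on $A$, all $s_j$ are positive, and $\sum_Ic_js_j^r=6^{-r}\sum_I1/j=\infty$. Hence $R(\theta)/\theta^r\to\infty$, a contradiction.
\end{proof}

\section{Realization of dually flat spaces}

In an affine chart, a dually flat space is described by a potential with positive definite Hessian \cite{AN}. Markov chains impose no further restriction.

\begin{theorem}\label{th:converse}
Let $\Theta\subset\bR^d$ be open and convex, and let $\psi\in C^\infty(\Theta)$ have positive definite Hessian. There is an exponential family of aperiodic kernels on a countable set whose potential is $\psi$ on all of $\Theta$, and which satisfies $(\mathrm R_r)$ for every $r$.
\end{theorem}

Put $b(\xi,\theta)=\psi(\theta)-\psi(\xi)-\nabla\psi(\xi)\cdot(\theta-\xi)$. As a function of $\theta$, $e^{-nb(\xi,\theta)}$ is a positive multiple of $e^{\theta\cdot s-n\psi(\theta)}$ with $s=n\nabla\psi(\xi)$. By Example~\ref{ex:loops}, we must write $1$ as a rapidly convergent positive combination of these functions. For a continuous $g$ with compact support in $\Theta$, let
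\[
T_ng(\theta)=\Bigl(\frac n{2\pi}\Bigr)^{d/2}\int e^{-nb(\xi,\theta)}J(\xi)g(\xi)\,d\xi,
\qquad J=(\det\nabla^2\psi)^{1/2}.
\]
The norm $\|\cdot\|_{C^M}$ is the maximum of the supremum norms of the derivatives of order at most $M$.

\begin{lemma}\label{lem:T}
Let $U\subset\Theta$ be compact and convex with nonempty interior. Let $\chi$ be smooth and supported in the interior of $U$, with $0\le\chi\le1$. There are constants $A_M\ge\max(1,\|\chi\|_{C^M})$, $M\ge0$, such that the following hold for all $n\geq 1$.
\begin{itemize}
\item[(a)] Let $f$ be smooth, with $0<f\le1$ and $|\nabla\log f|\le L$ on $U$, where $1\le L\le\sqrt n$. Then $|T_n(\chi f)-\chi f|$ is at most $A_0Ln^{-1/2}f$ on $U$, and at most $A_0n^{-1/2}$ on $\Theta\setminus U$.
\item[(b)] Let $g$ be smooth and supported in the interior of $U$, and let $|\alpha|=M\ge1$. Then, on $U$,
\[
|T_ng|\le A_0\|g\|_{C^0},\qquad|\partial^\alpha T_ng-T_n\partial^\alpha g|\le A_M\|g\|_{C^{M-1}}.
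\]
\item[(c)] For fixed $n$, $\nabla_\xi e^{-nb}$ is bounded on $U\times\Theta$. On $U\times U$ we have $|\nabla_\xi\partial_\theta^\alpha e^{-nb}|\le A_Mn^{M+1}$ for $|\alpha|\le M$.
\item[(d)] For smooth $f$, $\theta\in U$, $0<\delta\le1$ and $M\ge2$,
\[
|\nabla f(\theta)|\le A_M\delta^{-1}\Bigl(\max_{\theta'\in U,\,|\theta'-\theta|\le\delta}|f(\theta')|+\delta^M\|f\|_{C^M(U)}\Bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Positivity of the Hessian near $U$ and convexity along rays give
\[
b(\xi,\theta)\ge c\min(|\theta-\xi|^2,|\theta-\xi|)\qquad(\xi\in U,\ \theta\in\Theta).
\]
This proves the second bound in (a). Together with $\nabla_\xi b=-\nabla^2\psi(\xi)(\theta-\xi)$ it proves the first claim in (c). The second claim follows by differentiation.

The substitution $\xi=\theta+z/\sqrt n$ gives
\begin{gather*}
T_ng(\theta)=(2\pi)^{-d/2}\int e^{-\sigma(\theta,z)}(Jg)(\theta+z/\sqrt n)\,dz,\\
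\sigma(\theta,z)=\int_0^1t\,z^\top\nabla^2\psi(\theta+tz/\sqrt n)z\,dt .
\end{gather*}
For $\theta,\xi\in U$ we have $\sigma\ge c|z|^2$ and $|\partial^\alpha_\theta\sigma|\le C_\alpha|z|^2$. Differentiating under the integral proves (b).

For the first bound in (a), let $\sigma_0=\frac12z^\top\nabla^2\psi(\theta)z$, so that
\[
(\chi f)(\theta)=(2\pi)^{-d/2}\int e^{-\sigma_0}(J\chi f)(\theta)\,dz.
\]
If $\xi\in U$, then $|\sigma-\sigma_0|\le C|z|^3/\sqrt n$ and $|f(\xi)/f(\theta)-1|\le L|z|e^{|z|}/\sqrt n$. If $\xi\notin U$, the integrand of $T_n(\chi f)$ vanishes and $\chi(\theta)\le C|z|/\sqrt n$. In both cases the two integrands differ by at most
\[
CLn^{-1/2}f(\theta)(1+|z|^3)e^{|z|-c|z|^2},
\]
and integration proves (a).

For (d), the set over which the maximum is taken contains a ball of radius $c\delta$. On it, $f$ differs from its Taylor polynomial of degree $M-1$ at $\theta$ by at most $C\delta^M\|f\|_{C^M(U)}$. Rescale by $\delta$ and use the equivalence of norms on polynomials of degree less than $M$.
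\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Choose pairs $(U_k,\chi_k)$, $k\ge1$, as in Lemma~\ref{lem:T}, with $U_k$ nondecreasing and with $\chi_k=1$ on any given compact set for all large $k$. Denote their constants by $A_{M,k}$. By repeating each pair sufficiently often, we arrange that $A_{M,k}=O(k)$ for every fixed $M$.

\emph{Step 1: the construction.} At each stage we subtract about half of what remains. Put $f_1=1$ and $\rho_k=\prod_{j<k}(1-\chi_j/2)$. Suppose that $f_k\le1$ is smooth and that
\begin{equation}\label{eq:comp}
\rho_k/2\le f_k\le2\rho_k\quad\text{on }\Theta .
\end{equation}
Then $f_k\ge2^{-k}$ everywhere, and $f_k\ge1/2$ outside $U_k$. Set
\[
L_k=1+\max_{U_k}|\nabla\log f_k|,\qquad n_k=\lceil(20k^2A_{0,k}L_k)^2\rceil,
\]
except that we enlarge $n_2$ to be coprime to $n_1$. Put $\tilde\beta_k=\frac12T_{n_k}(\chi_kf_k)$. Lemma~\ref{lem:T}(a) gives, on all of $\Theta$,
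\begin{equation}\label{eq:step}
|\tilde\beta_k-\tfrac12\chi_kf_k|\le\frac{f_k}{20k^2},\qquad T_{n_k}\chi_k\le2 .
\end{equation}

The function $\tilde\beta_k$ is the integral of $e^{-n_kb(\xi,\cdot)}$ against a finite positive measure on $U_k$. Partition $U_k$ into finitely many small cells, and move the mass of each cell to one of its points. This gives a finite positive combination $\beta_k$ of the functions $e^{-n_kb(\xi,\cdot)}$. Take the cells so small that their diameter times the total mass is at most $n_k^{-k}$. By Lemma~\ref{lem:T}(c),
\begin{equation}\label{eq:disc}
\|\beta_k-\tilde\beta_k\|_{C^M(U_l)}\le A_{M,l}\,n_k^{M+1-k}\qquad(l\ge k,\ M\ge0).
\end{equation}
By the same part of the lemma we can also ensure that $|\beta_k-\tilde\beta_k|\le2^{-k}/(20k^2)$ on $\Theta$.

Define $f_{k+1}=f_k-\beta_k$. Then
\[
f_{k+1}=f_k(1-\chi_k/2)(1+\epsilon_k),\qquad|\epsilon_k|\le1/(5k^2).
\]
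All partial products of the factors $1+\epsilon_k$ lie in $[1/2,2]$. So (\ref{eq:comp}) holds for $k+1$, and the construction continues.

\emph{Step 2: growth of derivatives.} Let $B_k^M=\|f_k\|_{C^M(U_k)}$, so that $B_k^0\le1$. For $j<k$ and $|\alpha|=M\geq1$, Lemma~\ref{lem:T}(b), the Leibniz rule and (\ref{eq:step}) give, on $U_k$,
\[
|\partial^\alpha\tilde\beta_j|\le\tfrac12|T_{n_j}(\chi_j\partial^\alpha f_j)|+C_Mk^2B_j^{M-1}
\le B_j^M+C_Mk^2B_j^{M-1}.
\]
Now $f_k=1-\sum_{j<k}\beta_j$ and $\sum_jn_j^{M+1-j}<\infty$. With (\ref{eq:disc}) we get
\[
B_k^M\le\sum_{j<k}B_j^M+C_Mk^2\Bigl(1+\sum_{j\le k}B_j^{M-1}\Bigr).
\]
For nonnegative sequences, $x_k\le y_k+\sum_{j<k}x_j$ implies $x_k\le\sum_{j\le k}2^{k-j}y_j$. By induction on $M$, $B_k^M$ is at most $2^k$ times a polynomial in $k$. In particular $B_k^M=O(3^k)$ for every $M$, with a rate that does not depend on $M$.

\emph{Step 3: the loop lengths grow subexponentially.} Apply Lemma~\ref{lem:T}(d) to $f_k$ with $\delta=6^{-k/M}$. The Lipschitz constant of $\log\rho_k$ is $O(k^2)$. By (\ref{eq:comp}), $f_k$ therefore changes by a bounded factor over distances at most $\delta$. Since $f_k\ge2^{-k}$,
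\[
L_k=O\bigl(k\delta^{-1}(1+\delta^M3^k2^k)\bigr)=O(k\,6^{k/M}).
\]
As $M$ is arbitrary, $n_k=e^{o(k)}$.

On any compact set, (\ref{eq:comp}) gives $0\le\beta_k\le f_k=O(2^{-k})$. Hence $\sum_k\beta_k=1$ on $\Theta$, and $\sum_kn_k^a\beta_k$ converges locally uniformly for every $a$. Example~\ref{ex:loops} now gives a family with potential $\psi$ that satisfies every $(\mathrm R_r)$. It is aperiodic because $n_1$ and $n_2$ are coprime.
\end{proof}

Theorems~\ref{th:smooth} and \ref{th:converse} combine into a characterization.

\begin{corollary}
A function on an open convex set is the potential of a minimal exponential family on a countable graph satisfying $(\mathrm R_r)$ for all $r$ if and only if it is smooth with positive definite Hessian. In particular, every smooth dually flat manifold is locally isomorphic to such a family, and globally so if it has a global affine chart with convex image.
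\end{corollary}

For instance, $\theta^2+\theta^4$ on $\bR$ is the potential of an exponential family of Markov chains. By Marcinkiewicz's theorem it is not the potential of an ordinary exponential family. It does not come from a finite graph either, since there $\eta$ is bounded. The corollary also produces smooth potentials that are nowhere analytic. Thus Theorem~\ref{th:smooth} covers families to which no criterion implying analyticity can apply.

\section{Remaining subjects}

The following questions are not settled here.
\begin{itemize}
\item Which null sets occur as the exceptional set in Theorem~\ref{th:fisher}?
\item What is the sharp counterpart of $(\mathrm R_r)$ on an uncountable space, in terms of return times to a small set?
\item If $\psi$ is real analytic, can the chains in Theorem~\ref{th:converse} be chosen geometrically ergodic?
\end{itemize}

\end{document}
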